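# Relaxed-Inertial Proximal Point Algorithms for Prox-convex Functions Beyond Linear Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that the relaxed-inertial proximal point algorithm converges to a global minimizer of a prox-convex function on an arbitrary closed subset of $\mathbb R^n$, although its iterates may leave this set. The function is assumed to be lower semicontinuous, to attain its minimum and to have a prox-convex value $\alpha>1/2$. For a constant relaxation parameter $\rho$ it suffices that the inertial parameters lie in $[0,\theta]$ with $\rho<2(1-\theta)$. The iterates then have finite length and the objective gaps at the proximal points are $o(1/k)$. Examples show that, over all closed sets, the bound $2(1-\theta)$ is exact and the bound $1/2$ on $\alpha$ cannot be lowered.

**Keywords:** Proximal point algorithms, Inertia, Relaxation, Prox-convexity, Nonconvex constraints, Finite length.

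## 1 Introduction

In this work we remove the subspace assumption from the convergence theory of the relaxed-inertial proximal point algorithm for prox-convex functions. The algorithm was studied for convex functions by Attouch and Cabot [4]. Prox-convexity on a closed set $K$ is due to Grad and Lara [12], who treated the classical proximal point method; see [9] for recent splitting versions.

Grad, Lara and Marcavillaca [13] added inertial parameters $\theta_k\in[0,\theta]$ and relaxation parameters $\rho_k\in[\rho',\rho'']$, assuming that $K$ is a *linear subspace*. They obtain convergence when
$$\sum_{k\ge0}\theta_k\|x^k-x^{k-1}\|^2<+\infty \tag{1.1}$$
[13, Theorem 3.1]. They also show that (1.1) holds when $\{\theta_k\}_k$ is nondecreasing and $\rho''<2(1-\theta)^2/(1-\theta+2\theta^2)$ [13, Theorem 3.2], a bound that comes from monotone operator theory [1, 2]. The subspace keeps the iterates in $K$, the only place where prox-convexity gives information, and the same restriction appears in the later work [18] on equilibrium problems. It is a severe one: on a subspace the proximity operator is globally firmly nonexpansive, which forces the function to be convex there (see [17]).

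We let the iterates leave $K$. Suppose that the function is lower semicontinuous and attains its minimum on the closed set $K$, and that either $\alpha>1/2$ or $K$ is affine. Our results are as follows.

* If $\rho_k\to\rho$ and $\rho<2(1-\limsup_k\theta_k)$, then the iterates have finite length and converge to a global minimizer, with last-iterate rate $o(1/k)$ for the values at the proximal points. No summability or monotonicity is assumed. Theorem 3.2 also treats oscillating $\rho_k$ under an explicit inequality, and it contains the convergence statement of [13, Theorem 3.2].
* Condition (1.1) still gives convergence of these values, but no longer of the iterates. The iterates converge if $\theta_k\|x^k-x^{k-1}\|$ has a nonincreasing summable majorant (Theorem 3.1).
* For constant parameters with $\rho\ge2(1-\theta)$, there is a closed set on which the method diverges. For each $\alpha<1/2$, it can diverge even without inertia.

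For general nonconvex functions, energies containing a velocity term and the inertia bound $1/2$ are familiar [15, 16]. They lead to critical points, and convergence of the whole sequence is derived from boundedness and the Kurdyka–Łojasiewicz inequality [3], which may fail even for convex functions [6]. We assume neither. Instead, we compare each proximal step taken outside $K$ with an auxiliary one taken inside $K$, and then apply a length estimate of the kind used for self-contracted curves [5, 7, 8, 14]. For convex functions on $\mathbb R^n$, the computer-assisted study [10] indicates the larger range $\rho<2(1+\theta)/(1+2\theta)$. Our sharpness statements concern the nonconvex setting.

Section 2 contains the definitions and auxiliary results. The algorithm is analyzed in Section 3. Section 4 presents the examples, and Section 5 lists the questions left open.

## 2 Preliminaries and Basic Definitions

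Let $K\subseteq\mathbb R^n$ be closed and let $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ satisfy $K\cap\operatorname{dom}h\ne\emptyset$. For every $y\in\mathbb R^n$ we write
$$E(y):=\inf_{x\in K}\Big\{h(x)+\frac12\|x-y\|^2\Big\},$$
and we denote by $\operatorname{Prox}_h(K,y)$ the set of points at which this infimum is attained.

**Definition 2.1.** ([12]) The function $h$ is *prox-convex on $K$ with value $\alpha>0$* if, for each $z\in K$, the set $\operatorname{Prox}_h(K,z)$ is nonempty and each of its points $p$ satisfies
$$h(p)-h(x)\le\alpha\langle z-p,p-x\rangle,\quad\forall\,x\in K.\tag{2.1}$$

We use the following assumptions.

**(A)** $h$ is lower semicontinuous and prox-convex on the closed set $K$ with value $\alpha$, and $S:=\arg\min_Kh\neq\emptyset$. We set $h^*:=\min_Kh$.

**(B)** Either $\alpha>1/2$, or $K$ is an affine subspace.

Under (A), $\operatorname{Prox}_h(K,y)$ is nonempty for all $y\in\mathbb R^n$, but it may have several points when $y\notin K$. Adding two instances of (2.1) shows that on $K$ it is a single-valued firmly nonexpansive map [12, Proposition 3.3], which we denote by $P$. If $K$ is affine, then $\operatorname{Prox}_h(K,\cdot)$ is the composition of $P$ with the projection onto $K$. This composition is firmly nonexpansive on $\mathbb R^n$ and is again denoted by $P$.

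The next lemma links proximal steps outside and inside $K$.

**Lemma 2.1.** *Assume (A) and (B). Set $\kappa:=2/(2\alpha-1)$ if $\alpha>1/2$, and $\kappa:=1$ otherwise. For all $y\in\mathbb R^n$ and $z\in\operatorname{Prox}_h(K,y)$,*
$$\|z-Pz\|\le\kappa\|y-z\|,\qquad 0\le h(z)-h(Pz)\le\Big(\kappa+\frac{\kappa^2}2\Big)\|y-z\|^2.$$

*Proof.* Put $g:=y-z$ and $w:=z-Pz$. Using (2.1) with $x=z$, and then the minimality of $z$ against the competitor $Pz$, we get
$$\alpha\|w\|^2\le h(z)-h(Pz)\le\langle g,w\rangle+\frac12\|w\|^2.$$
If $\alpha>1/2$, this gives $\|w\|\le\kappa\|g\|$. If $K$ is affine, then $\|w\|=\|Py-Pz\|\le\|g\|$. The second estimate follows from the same display. □

We also need a length estimate. It serves only as a tool, and we prove it in full. Step 2 of its proof adapts the width argument of [7, 14], in the form with Carathéodory's theorem and a finite net given in [8, Section 3].

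**Definition 2.2.** An *$(\eta,\delta)$-chain* in $\mathbb R^d$ consists of points $X_0,\dots,X_N$ with $N\ge1$, numbers $s_0,\dots,s_{N-1}>0$, and affine functions $a_0,\dots,a_{N-1}$ with gradients $\|\nu_k\|\le1$, such that
$$\|X_{k+1}-X_k\|\le s_k,\qquad a_k(X_k)\ge\eta s_k,\qquad a_k(X_j)\le\delta\,s(k,j)$$
for $0\le k<j\le N$, where $s(k,j):=\sum_{k\le i<j}s_i$.

Any consecutive part of a chain is a chain. We set
$$A(k,j):=\max_{k\le i<j}a_i(X_k),\qquad R(k,j):=\max_{k\le i\le j}\|X_i-X_k\|.$$

**Lemma 2.2.** *For each integer $d\ge0$ and each $\eta\in\,]0,1]$ there is $\delta=\delta(d,\eta)\in\,]0,1[$ such that every $(\eta,\delta)$-chain in $\mathbb R^d$ satisfies $\delta\,s(0,N)\le A(0,N)$.*

*Proof.* We use induction on $d$. In $\mathbb R^0$ affine functions are constant, so there is no $(\eta,\eta/2)$-chain. Let $d\ge1$, $\delta':=\delta(d-1,\eta)$ and $\varepsilon:=\delta'^2/32$. Choose $m$ such that among any $m$ unit vectors of $\mathbb R^d$ two are within distance $\varepsilon$, and put $D:=(8/\eta)^m/\varepsilon$.

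*Step 1.* We show that every $(\eta,\delta)$-chain with $\delta\le\delta'/2$ satisfies
$$R(0,N)\le DB,\qquad\text{where } B:=\max\{A(0,N),\ \delta s(0,N)\}>0.\tag{2.2}$$
Suppose not, and translate so that $X_0=0$. Since $\eta s_i\le a_i(X_i)\le B+\|X_i\|$, the first point whose norm reaches a level $T\ge B$ has norm at most $4T/\eta$. Apply this to the levels $(8/\eta)^lB/\varepsilon$, $l=1,\dots,m$. We obtain $m$ points, in increasing order of index, whose norms at least double each time.

Two of them, $X_k$ and $X_j$ with $k<j$, have directions within $\varepsilon$. Setting $r:=\|X_k\|$, $e:=X_j/\|X_j\|$ and $q:=re$, we have
$$B\le\varepsilon r,\qquad\|X_k-q\|\le\varepsilon r,\qquad\|X_j\|\ge2r,\qquad s(k,j)\ge r.$$
Let $k\le i<j$. Then $a_i\le\varepsilon r$ at $0$ and at $X_j$, hence also at $q$ and $2q$. Therefore
$$a_i(X_k)\le2\varepsilon r,\qquad a_i(q)+r|\langle\nu_i,e\rangle|=\max\{a_i(0),a_i(2q)\}\le\varepsilon r.$$
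Also $a_i(q)\ge-\|X_i-q\|\ge-\varepsilon r-s(k,i)$, so $|\langle\nu_i,e\rangle|\le2\varepsilon+s(k,i)/r$.

Let $l\in\,]k,j]$ be the first index with $s(k,l)\ge\delta'r/4$. Then $|\langle\nu_i,e\rangle|\le\delta'/2$ for $k\le i<l$. Let $\pi$ be the projection onto $e^\perp$, and define $a_i'(Y):=a_i(X_i)+\langle\pi\nu_i,Y-\pi X_i\rangle$ on $e^\perp$. For all $X\in\mathbb R^d$,
$$|a_i'(\pi X)-a_i(X)|\le\frac{\delta'}2\|X-X_i\|.$$
Thus $\pi X_k,\dots,\pi X_l$, with the same $s_i$ and the functions $a_i'$, form an $(\eta,\delta')$-chain in $e^\perp$. The induction hypothesis gives
$$\delta's(k,l)\le\max_{k\le i<l}a_i'(\pi X_k)\le2\varepsilon r+\frac{\delta'}2s(k,l).$$
Hence $\delta'^2r/8\le2\varepsilon r=\delta'^2r/16$, a contradiction.

*Step 2.* Put $\gamma:=\frac12(1+2D)^{-d-1}$, let $U$ be a finite $\gamma/2$-net of the unit sphere, and set
$$L:=\frac{16D|U|}{\gamma\eta},\qquad\delta:=\min\Big\{\frac{\delta'}2,\frac\eta2,\frac{\gamma}{4DL}\Big\}.$$
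We prove by induction on $N$ that every $(\eta,\delta)$-chain satisfies $s(0,N)\le LR(0,N)$.

First, $\|X_{k+1}-X_k\|\ge a_k(X_k)-a_k(X_{k+1})\ge\eta s_k/2$. Together with the claim for shorter chains, which is not needed when $N=1$, this gives
$$s(k,j)=s(k,j-1)+s_{j-1}\le(L+4/\eta)R(k,j)\le2LR(k,j).$$
So $\delta s(k,j)\le\gamma R(k,j)/(2D)$, and (2.2) yields
$$R(k,j)\le DA(k,j),\quad\forall\,k<j.\tag{2.3}$$

Fix $k<N$. For each $j>k$ choose $i\in[k,j[$ with $a_i(X_k)\ge R(k,j)/D$, and put $\mu_j:=\nu_i$. For $l\ge j$,
$$\langle\mu_j,X_k-X_l\rangle=a_i(X_k)-a_i(X_l)\ge\frac{R(k,j)}D-\frac{\gamma R(k,l)}{2D}.$$
The case $l=j$ gives
$$\|X_k-X_j\|\ge\frac{R(k,j)}{2D}\ge\frac{\eta s_k}{4D}.\tag{2.4}$$
Consequently, the unit vectors $e_j:=(X_k-X_j)/\|X_k-X_j\|$ satisfy $\langle\mu_j,e_j\rangle\ge1/(2D)$, and $\langle\mu_j,e_l\rangle\ge-\gamma$ for $l>j$.

Let $w$ be the point of least norm in their convex hull. By Carathéodory's theorem, $w=\sum_it_ie_{j_i}$ is a convex combination of at most $d+1$ of them, with $j_1<j_2<\cdots$. With $T_i:=t_1+\dots+t_i$ and $T_0:=0$,
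$$\|w\|\ge\langle\mu_{j_i},w\rangle\ge\frac{t_i}{2D}-T_{i-1}-\gamma.$$
Thus $T_i+\|w\|+\gamma\le(1+2D)(T_{i-1}+\|w\|+\gamma)$. Iterating gives $1\le(1+2D)^{d+1}(\|w\|+\gamma)$, that is, $\|w\|\ge\gamma$.

Since $\langle w/\|w\|,e_j\rangle\ge\|w\|$, some $u\in U$ satisfies $\langle u,e_j\rangle\ge\gamma/2$ for all $j>k$. Consider
$$\Phi_k:=\sum_{u\in U}\max_{k\le j\le N}\langle u,X_j-X_0\rangle.$$
Each summand is nonincreasing in $k$, so (2.4) gives $\Phi_k-\Phi_{k+1}\ge\gamma\eta s_k/(8D)$. Summing over $k$ and using $|\Phi_k|\le|U|R(0,N)$, we obtain $s(0,N)\le LR(0,N)$. Finally, (2.3) gives $\delta s(0,N)\le\delta LD\,A(0,N)\le A(0,N)$. □

**Lemma 2.3.** *Let $X^*,X_k,\xi_k\in\mathbb R^d$, $\Delta_k\ge0$ and $M\ge1$. Suppose that, for all $k\ge0$,*
$$\max\{\|\xi_k\|,\|X_{k+1}-X_k\|\}\le M\sqrt{\Delta_k},$$
$$\langle\xi_k,X_k-X\rangle\ge\Delta_k,\quad\forall\,X\in\{X^*\}\cup\{X_j:j>k\}.$$
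*Then $\sum_k\sqrt{\Delta_k}\le\|X_0-X^*\|/\delta(d,M^{-2})$.*

*Proof.* Discard the steps with $\Delta_k=0$, in which the point does not move. Put $s_k:=M\sqrt{\Delta_k}$ and $a_k(X):=(\langle\xi_k,X-X_k\rangle+\Delta_k)/s_k$. Every finite initial part is an $(M^{-2},0)$-chain. Since $a_k(X^*)\le0$, we have $a_k(X_0)\le\|X_0-X^*\|$, and Lemma 2.2 applies. □

## 3 A Relaxed-Inertial Proximal Point Algorithm on Closed Sets

Under assumption (A), we solve
$$\min_{x\in K}h(x)\tag{COP}$$
by the following method.

---
**Algorithm 1** RIPPA on a closed set

**Step 0.** Take $x^{-1},x^0\in\mathbb R^n$, $\theta\in[0,1[$, $0<\rho'\le\rho''<2$ and $k=0$.

**Step 1.** Pick $\theta_k\in[0,\theta]$ and compute
$$y^k=x^k+\theta_k(x^k-x^{k-1}),\qquad z^k\in\operatorname{Prox}_h(K,y^k).$$

**Step 2.** Pick $\rho_k\in[\rho',\rho'']$ and compute $x^{k+1}=(1-\rho_k)y^k+\rho_kz^k$.

**Step 3.** Increase $k$ by one and return to Step 1.

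---

**Remark 3.1.** (i) These are the updates of [13], with no projection added. Only $z^k$ needs to be feasible, and any element of $\operatorname{Prox}_h(K,y^k)$ may be selected.

(ii) If $z^k=y^k$, then $y^k\in S$ by (2.1), and one may stop. We analyze the infinite sequence. Since the starting points are arbitrary, every tail of a run is again a run.

We write
$$u^k:=y^k-x^k,\qquad g^k:=y^k-z^k,\qquad\sigma_k:=\big(\|u^k\|^2+\|g^k\|^2\big)^{1/2}.$$
Then $x^{k+1}-x^k=u^k-\rho_kg^k$, so
$$\|x^{k+1}-x^k\|\le3\sigma_k,\qquad\|z^k-x^k\|\le2\sigma_k.\tag{3.1}$$

### 3.1 Convergence analysis

The first inequality does not require feasibility of $y^k$.

**Proposition 3.1.** *Under (A), for every $k\ge0$,*
$$E(y^{k+1})-E(y^k)\le\frac12\|u^{k+1}+(1-\rho_k)g^k\|^2-\frac12\|g^k\|^2.\tag{3.2}$$

*Proof.* We have $E(y^k)=h(z^k)+\frac12\|g^k\|^2$ and $E(y^{k+1})\le h(z^k)+\frac12\|y^{k+1}-z^k\|^2$, where $y^{k+1}-z^k=u^{k+1}+(1-\rho_k)g^k$. □

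We call $\{V_k\}_k$ an *energy with errors $\varepsilon_k\ge0$* if there are constants $0<c\le C$ such that, for all $k\ge0$,
$$c\sigma_k^2\le V_k-\big(h(z^k)-h^*\big)\le C\sigma_k^2,\qquad V_{k+1}+c\sigma_k^2\le V_k+\varepsilon_k^2.\tag{3.3}$$

**Proposition 3.2.** *Assume (A) and (B), and suppose that a run of Algorithm 1 has an energy with errors $\varepsilon_k$.*

*(a) If $\sum_k\varepsilon_k^2<+\infty$, then $\sum_k\sigma_k^2<+\infty$, $h(z^k)\to h^*$, and all cluster points of $\{x^k\}_k$ lie in $S$.*

*(b) If $\{\varepsilon_k\}_k$ is nonincreasing and summable, then $\sum_k\sigma_k<+\infty$, and $\{x^k\}_k$, $\{y^k\}_k$, $\{z^k\}_k$ converge to the same point of $S$.*

*(c) If all $\varepsilon_k$ vanish, then $\sum_k\sigma_k\le L(\operatorname{dist}(x^0,S)+\sigma_0)$, where $L$ depends only on $n,\alpha,c,C$.*

*Proof.* Below, $M\ge1$ is a constant that depends only on $\alpha,c,C$ and may increase from line to line. Fix $x^*\in S$, and put $p^k:=Pz^k$ and $w^k:=z^k-p^k$. Lemma 2.1 and (2.1) give
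$$\|w^k\|\le M\sigma_k,\qquad0\le h(z^k)-h(p^k)\le M\sigma_k^2,\tag{3.4}$$
$$h(p^k)-h(x)\le\alpha\langle w^k,p^k-x\rangle,\quad\forall\,x\in K.\tag{3.5}$$
Taking $x=x^*$ and using (3.1) and (3.3), we find
$$0\le h(z^k)-h^*\le V_k\le M\sigma_k\big(\|x^k-x^*\|+\sigma_k\big).\tag{3.6}$$

(a): By (3.3), $\{V_k\}_k$ converges and $\sum_k\sigma_k^2<+\infty$. Let $T_k:=\|x^0-x^*\|+\sigma_0+\dots+\sigma_k$. The Cauchy–Schwarz inequality, applied to tails, gives $T_k^2=o(k)$. By (3.1) and (3.6),
$$V_k\le M\sigma_kT_k\le M(T_k^2-T_{k-1}^2),\quad\forall\,k\ge1.$$
Hence $V_1+\dots+V_k=o(k)$, so $V_k\to0$ and $h(z^k)\to h^*$. The sequences $\{x^k\}_k$ and $\{z^k\}_k$ have the same cluster points. These lie in $S$ because $K$ is closed and $h$ is lower semicontinuous.

(b): Set
$$W_k:=V_k-\frac c2\sigma_k^2,\qquad\Delta_k:=\frac c2(\sigma_k^2+\sigma_{k+1}^2)+\varepsilon_k^2.$$
By (3.3), $W_k\ge h(z^k)-h^*\ge0$ and
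$$W_k-W_{k+1}+2\varepsilon_k^2\ge\Delta_k.\tag{3.7}$$
By (3.3) and (3.4), there is $\tau_k\in[0,M\sigma_k]$ with $W_k=h(p^k)-h^*+\tau_k^2$. In $\mathbb R^{n+2}$ define
$$X_k:=\Big(p^k,\tau_k,\sum_{i\ge k}\varepsilon_i\Big),\qquad\xi_k:=(\alpha w^k,2\tau_k,2\varepsilon_k),\qquad X^*:=(x^*,0,0).$$
From (3.1) and (3.4), both $\|\xi_k\|$ and $\|X_{k+1}-X_k\|$ are at most $M\sqrt{\Delta_k}$.

Let $j>k$. We use (3.5) with $x=p^j$, the inequality $2\tau_k(\tau_k-\tau_j)\ge\tau_k^2-\tau_j^2$, and the monotonicity of the errors. With (3.7), these give
$$\langle\xi_k,X_k-X_j\rangle\ge W_k-W_j+2\sum_{k\le i<j}\varepsilon_i^2\ge\sum_{k\le i<j}\Delta_i\ge\Delta_k.$$
In the same way, $\langle\xi_k,X_k-X^*\rangle\ge W_k+2\varepsilon_k^2\ge\Delta_k$, because $W_{k+1}\ge0$. Lemma 2.3 now yields
$$\sqrt{c/2}\,\sum_{k\ge0}\sigma_k\le\frac{\|X_0-X^*\|}{\delta(n+2,M^{-2})}.\tag{3.8}$$
By (3.1), the three sequences have a common limit, which lies in $S$ by (a).

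(c): Here $\|X_0-X^*\|\le\|x^0-x^*\|+M\sigma_0$. Insert this in (3.8) and minimize over $x^*\in S$. □

We can now state the counterpart of [13, Theorem 3.1] for closed sets.

**Theorem 3.1.** *Assume (A) and (B), and run Algorithm 1 with any $\theta\in[0,1[$ and $0<\rho'\le\rho''<2$.*

*(a) If (1.1) holds, then all cluster points of $\{x^k\}_k$ solve (COP), and*
$$\|x^{k+1}-y^k\|\to0,\qquad\|z^k-y^k\|\to0,\qquad h(z^k)\to h^*.$$

*(b) If $\theta_k\|x^k-x^{k-1}\|\le\epsilon_k$ for a nonincreasing summable sequence $\{\epsilon_k\}_k$, then $\sum_k\|x^{k+1}-x^k\|<+\infty$, and $\{x^k\}_k$, $\{y^k\}_k$, $\{z^k\}_k$ converge to the same solution of (COP).*

*Proof.* Let $r:=\max\{|1-\rho'|,|1-\rho''|\}<1$. Convexity of the square gives
$$\|u^{k+1}+(1-\rho_k)g^k\|^2\le\frac{\|u^{k+1}\|^2}{1-r}+r\|g^k\|^2.$$
By (3.2), the sequence $V_k:=E(y^k)-h^*+\frac{1-r}2\|u^k\|^2$ satisfies
$$V_{k+1}+\frac{1-r}2\sigma_k^2\le V_k+\frac{\|u^{k+1}\|^2}{1-r}.$$
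So it is an energy for any errors $\varepsilon_k\ge\|u^{k+1}\|/\sqrt{1-r}$. Since $\|u^k\|^2\le\theta_k\|x^k-x^{k-1}\|^2$, assertion (a) follows from Proposition 3.2(a). For (b), apply Proposition 3.2(b) with $\varepsilon_k=\epsilon_{k+1}/\sqrt{1-r}$. □

The hypothesis of (b) can be enforced when $\theta_k$ is chosen. Example 4.2 shows that it cannot be replaced by (1.1).

### 3.2 Sufficient Conditions

We turn to conditions that involve only the parameters.

**(C1)** There is $\lambda>0$ such that
$$\theta^2(1+\lambda\rho)^2<\lambda\rho\,\big(2+2\theta-(1+2\theta)\rho\big)\quad\text{for both }\rho=\rho'\text{ and }\rho=\rho''.$$

**(C2)** $K$ is affine, $\theta_k\to t$, and $\rho''<2(1-t)^2/(1-t+2t^2)$.

**Proposition 3.3.** *Under (A) and (C1), $V_k:=E(y^k)-h^*+\frac\lambda2\|u^k\|^2$ is an energy with zero errors. Its constants depend only on $\theta,\rho',\rho''$ and $\lambda$.*

*Proof.* The first part of (3.3) is clear. Write $t=\theta_{k+1}$, $m=1/\rho_k$, $u=u^k$ and $b=\rho_kg^k$, so that $u^{k+1}=t(u-b)$. By (3.2),
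$$\begin{aligned}2(V_k-V_{k+1})&\ge m^2\|b\|^2+\lambda\|u\|^2-\|t(u-b)+(m-1)b\|^2-\lambda t^2\|u-b\|^2\\&=\lambda\|u\|^2+(2m-1)\|b\|^2-2t(m-1)\langle u-b,b\rangle-(1+\lambda)t^2\|u-b\|^2.\end{aligned}$$
This quadratic form in $(u,b)$ has the matrix
$$Q(t,m)=\begin{pmatrix}\lambda-(1+\lambda)t^2&(1+\lambda)t^2-t(m-1)\\(1+\lambda)t^2-t(m-1)&2m-1+2t(m-1)-(1+\lambda)t^2\end{pmatrix},$$
and expanding gives
$$\det Q(t,m)=\lambda\big(2m(1+t)-1-2t\big)-t^2(\lambda+m)^2.$$

Let $m\in\{1/\rho',1/\rho''\}$. The matrix $Q(0,m)$ is positive definite. The determinant is concave in $t$, and (C1) says that it is positive at $t=\theta$. Hence it is positive on $[0,\theta]$, and by continuity $Q(t,m)$ is positive definite there.

Since $Q$ is affine in $m$, it is positive definite on the whole compact rectangle $[0,\theta]\times[1/\rho'',1/\rho']$. Its least eigenvalue therefore has a positive lower bound, and $\|b\|\ge\rho'\|g^k\|$ completes the proof. □

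**Proposition 3.4.** *Under (A) and (C2), some tail of the run has an energy with zero errors.*

*Proof.* For all $y,y'\in\mathbb R^n$, using $Py$ as a competitor in $E(y')$ gives
$$E(y')\le E(y)+\langle y-Py,y'-y\rangle+\frac12\|y'-y\|^2.\tag{3.9}$$
Exchanging $y$ and $y'$ and using the continuity of $P$, we see that $\nabla E=I-P$. This map is monotone and nonexpansive. In particular, $E$ is convex.

Put $a:=1/(1-t)$ and
$$q^k:=x^k+au^k=y^k+atu^k,\qquad V_k:=E(q^k)-h^*+\frac{a^2}2\|u^k\|^2.$$
By convexity,
$$V_k-(h(z^k)-h^*)\ge\frac12\|g^k\|^2+t\langle g^k,au^k\rangle+\frac12\|au^k\|^2\ge\frac{1-t}2\sigma_k^2.$$
The upper bound in (3.3) follows from (3.9).

Write $u=u^k$ and $b=\rho_kg^k$, and suppose first that $\theta_{k+1}=t$. Then $u^{k+1}=t(u-b)$ and $q^{k+1}=q^k-ab$. From (3.9), $\|\nabla E(q^k)-g^k\|\le at\|u\|$ and $\langle g^k,b\rangle\ge\|b\|^2/\rho''$, we obtain
$$\frac2{a^2}(V_k-V_{k+1})\ge\Big(\frac{2(1-t)}{\rho''}-1-t^2\Big)\|b\|^2-2t(1+t)\|u\|\|b\|+(1-t^2)\|u\|^2.$$
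This form is positive definite exactly when $2(1-t)/\rho''>1+2t^2/(1-t)$, which is the inequality in (C2). Hence $V_k-V_{k+1}\ge c_0\sigma_k^2$, with $c_0>0$ independent of $k$.

Replacing $t$ by the actual $\theta_{k+1}$ moves $u^{k+1}$ by at most $3|\theta_{k+1}-t|\sigma_k$. Along this segment, the gradient of $v\mapsto E(x^{k+1}+av)+\frac{a^2}2\|v\|^2$ is $O(\sigma_k)$. So $V_{k+1}$ changes by $O(|\theta_{k+1}-t|\sigma_k^2)$, and $V_k-V_{k+1}\ge c_0\sigma_k^2/2$ for all large $k$. □

The following is our main result.

**Theorem 3.2.** *Assume (A), (B), and either (C1) or (C2). Then every run of Algorithm 1 satisfies*
$$\sum_{k=0}^{\infty}\|x^{k+1}-x^k\|<+\infty,$$
*the sequences $\{x^k\}_k$, $\{y^k\}_k$, $\{z^k\}_k$ converge to the same global minimizer of $h$ on $K$, and*
$$h(z^k)-h^*=o(1/k).$$

*Proof.* By Propositions 3.3 and 3.4, after passing to a tail there is an energy with zero errors. Proposition 3.2(b) and (3.1) give finite length and convergence to some $\bar x\in S$.

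Taking $x^*=\bar x$ in (3.6), we get $V_k\le\omega_k\sigma_k$ with $\omega_k\to0$. If some $V_k$ vanishes, so do all later ones. Otherwise,
$$\frac1{V_{k+1}}-\frac1{V_k}\ge\frac{V_k-V_{k+1}}{V_k^2}\ge\frac c{\omega_k^2}\to+\infty.\tag{3.10}$$
Thus $kV_k\to0$, and the rate follows from (3.6). □

**Corollary 3.1.** *Assume (A) and (B). The conclusions of Theorem 3.2 hold whenever $\rho_k\to\rho$ and*
$$\rho<2\Big(1-\limsup_{k\to\infty}\theta_k\Big).$$

*Proof.* On a tail we may assume that $\rho<2(1-\theta)$. For $\rho'=\rho''=\rho$ and $\lambda=1/\rho$, the inequality in (C1) becomes $(1+2\theta)\rho<2(1+2\theta)(1-\theta)$, which is true. Being strict, it persists for $\rho',\rho''$ near $\rho$. So (C1) holds on a further tail. □

Taking $\lambda=1$ in (C1) gives the purely relaxed and purely inertial cases.

**Corollary 3.2.** *Assume (A) and (B). The conclusions of Theorem 3.2 hold in each of the following cases:*

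*(a) $\theta=0$, with arbitrary $\rho_k\in[\rho',\rho'']\subset\,]0,2[$;*

*(b) $\rho_k\equiv1$, with arbitrary $\theta_k\in[0,\theta]$ and $\theta<1/2$.*

**Remark 3.2.** The hypotheses of [13, Theorem 3.2] imply (A), (B) and (C2), since the bound in (C2) decreases with $t$. Its convergence statement is therefore recovered, with finite length and a last-iterate rate added. For convergent $\rho_k$, Corollary 3.1 gives a strictly larger range for every $\theta>0$, even on subspaces. For instance, at $\theta=1/2$ it allows $\rho<1$ instead of $\rho<1/2$, and at $\rho=1$ it allows $\theta<1/2$ instead of $\theta<1/3$.

Under (C1), the estimates are also uniform in $h$ and $K$.

**Proposition 3.5.** *Assume (A), (B) and (C1). Let $x^{-1}=x^0$ and $R:=\operatorname{dist}(x^0,S)$. There is $L$, depending only on $n,\alpha,\theta,\rho',\rho''$, such that*
$$\sum_{j\ge0}\|x^{j+1}-x^j\|\le LR,\qquad h(z^k)-h^*\le\frac{LR^2}k,\quad\forall\,k\ge1.$$

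*Proof.* Fix $\lambda$ in terms of $\theta,\rho',\rho''$. We have $u^0=0$ and
$$h^*+\tfrac12\|g^0\|^2\le E(x^0)\le h^*+\tfrac12R^2,$$
so $\sigma_0\le R$. Proposition 3.2(c) and (3.1) give the first bound. Taking for $x^*$ a point of $S$ nearest to $x^0$, (3.6) then gives $V_k\le L'R\sigma_k$, where $L'$ depends on the same quantities as $L$. Summing the inequalities in (3.10) with $\omega_k=L'R$ proves the second bound. □

The constant produced by Lemma 2.2 grows very quickly with $n$. In contrast, the best-iterate bound of [13, Proposition 3.4] does not depend on the dimension.

## 4 Examples and Sharpness Results

In all examples, $h=+\infty$ outside $K$. We begin with a test problem from [13].

**Example 4.1.** Let $K=[0,2]\times\mathbb R$ and $h(x)=x_2^2-x_1^2-x_1$. For $z\in K$ we have $Pz=(2,z_2/3)$. Inequality (2.1) holds with $\alpha=1$: the part in $x_2$ is convex, and the part in $x_1$ reduces to $(2-x_1)(1+x_1+z_1)\ge0$.

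In [13, Example 4.1] this problem is treated with $K=\mathbb R^2$. However, the proximity operator has two values when $z_1=-2$, so the function is not prox-convex on $\mathbb R^2$. Theorem 3.2 does apply. In particular, the best-performing parameters reported there, $\theta=0.1$, $\rho'=0.6$ and $\rho''=1.6$, satisfy (C1) with $\lambda=1$.

The next example shows that the range in Corollary 3.1 is exact for constant parameters, even with the initialization $x^{-1}=x^0\in K$ of [13].

**Example 4.2.** Let $\theta_k\equiv\theta\in\,]0,1[$ and $\rho_k\equiv\rho\in[2(1-\theta),2[$. We construct a run in $\mathbb R$ first, and the problem afterwards. Start from $x^{-1}=x^0=-1$. With $v_k:=x^k-x^{k-1}$, the updates give
$$v_{k+1}=\theta v_k+\rho(z^k-y^k),\qquad y^{k+1}-y^k=\theta v_{k+1}+\rho(z^k-y^k).$$

Take $z^k=0$ as long as $y^k\le0$. During this phase $v_{k+1}>0$ and $y^k$ increases. The phase ends at some first index $m$ with $y^m>0$. Indeed, if $\rho\ge1$, then $m=1$. If $\rho<1$, then during the phase
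$$y^{k+1}=(1-\rho)\big((1+\theta)y^k-\theta y^{k-1}\big),\quad k\ge1.$$
This recurrence has nonreal characteristic roots because $1-\rho<\theta$, so every nonzero solution takes positive values.

For $k\ge m$, take $z^k=y^k+\gamma_k$ with $\gamma_k=\gamma/k$, where $0<\gamma_m<\min\{y^m,(1-\theta)v_m/\rho\}$. By induction, $v_{k+1}\ge\rho\gamma_k/(1-\theta)$, and hence
$$y^{k+1}-y^k\ge\frac{\rho\gamma_k}{1-\theta}\ge2\gamma_k,\qquad y^{k+1}-z^k\ge\gamma_k>\gamma_{k+1}.$$
Thus $z^k$ increases to $+\infty$.

Let $K:=\{-1,0\}\cup\{z^k:k\ge m\}$, with $h(-1)=1$ and $h=0$ at the other points. The set $K$ is closed, $P(-1)=0$, and $P$ fixes the other points. One checks directly that (2.1) holds with $\alpha=1$. The inequalities above show that $\operatorname{Prox}_h(K,y^k)=\{z^k\}$ for every $k$.

So (A) and (B) hold, but $x^k\to+\infty$. Moreover, $v_{k+1}=\theta v_k+\rho\gamma_k$ for $k\ge m$ makes $\{v_k\}_k$ square-summable. Hence (1.1) holds too, and [13, Theorem 3.1] does not extend verbatim to closed sets.

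When $\rho>2(1-\theta)$, even the values can fail to approach the minimum on a compact convex set, for suitable starting points. The use of a cycle on roots of unity follows [11].

**Example 4.3.** Let $\theta_k\equiv\theta\in\,]0,1[$ and $\rho_k\equiv\rho\in\,]2(1-\theta),2[$. Identify $\mathbb R^2$ with $\mathbb C$. For $\omega=2\pi/N$ and $\zeta=e^{i\omega}$, put
$$B:=\frac{\zeta}{1+\theta-\theta/\zeta}-1,\qquad Y:=\frac\rho{\rho+B},\qquad X:=\frac Y{1+\theta-\theta/\zeta}.$$
The sequences $x^k=X\zeta^k$, $y^k=Y\zeta^k$ and $z^k=\zeta^k$ satisfy the extrapolation and relaxation steps. As $N\to\infty$,
$$Y=1-i\,\frac{1-\theta}\rho\,\omega+\Big(\frac{1-\theta+2\theta^2}{2\rho}-\frac{(1-\theta)^2}{\rho^2}\Big)\omega^2+O(\omega^3).$$
Since $(1-\theta)/\rho<1/2$, the coefficient of $\omega^2$ is positive. For large $N$ we therefore have $\operatorname{Re}Y>1$ and $|\arg Y|<\omega/2$.

Let $K$ be the convex hull of the points $\zeta^k$, let $\mu_K$ be its gauge, and fix $1<c<\operatorname{Re}Y$. On $K$ define
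$$h(x):=c\,\mu_K(x)-\tfrac12|x|^2\ge\big(c-\tfrac12\big)|x|.$$
The proximal step at $y$ minimizes $c\mu_K(x)-\langle x,y\rangle$ over $K$. For $y\in K$ its only solution is $0$. Hence (2.1) holds with $\alpha=c-\frac12>\frac12$, and $S=\{0\}$.

For $y=Y\zeta^k$, the function $\langle\cdot,y\rangle$ has the unique maximizer $\zeta^k$ on $K$, with value $\operatorname{Re}Y>c$. So the only proximal point is $\zeta^k$. The run started at $x^{-1}=X/\zeta$, $x^0=X$ is therefore periodic, and $h(z^k)=c-\frac12>h^*$ for all $k$.

The last example shows that the bound $1/2$ in (B) cannot be lowered.

**Example 4.4.** Let $0<\alpha<1/2$, $\theta=0$ and $\rho_k\equiv\rho\in\,]1,2[$, so that (C1) holds. Put $\mu=1/\rho$, fix $\beta\in\,]\mu/2,1/2[$, and let $s_k=1/(k+k_0)$. Define
$$x^k=y^k:=\Big(\sum_{0\le i<k}s_i,\ 1+\beta\sum_{i\ge k}s_i^2\Big),\qquad z^k=(a_k,b_k):=y^k+\mu(y^{k+1}-y^k).$$
These points satisfy the relaxation step. On the closed set $K:=(\mathbb R\times\{0\})\cup\{z^k:k\ge0\}$, let $h=0$ on the line and $h(z^k)=\frac12b_k^2+s_k^3$.

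As $k_0\to\infty$, uniformly in $k$,
$$b_k=1+o(1),\qquad a_{k+1}-a_k=(1+o(1))s_k,\qquad h(z^k)-h(z^{k+1})=(\beta+o(1))s_k^2.$$
For large $k_0$ it follows that
$$0<h(z^k)-h(z^j)<\tfrac12(a_j-a_k)^2,\quad\forall\,j>k.\tag{4.1}$$
Thus $h(z^j)+\frac12\|z^j-z^k\|^2\ge h(z^k)>\frac12b_k^2$ for all $j$, which gives $Pz^k=(a_k,0)$. The points of the line are minimizers and are fixed by $P$. At $z^k$, inequality (2.1) reads $h(x)\ge\alpha b_kx_2$ for all $x\in K$. This holds for large $k_0$ because $\alpha<1/2$. So (A) is satisfied.

It remains to check the proximal step at $y^k=(a_k-\mu s_k,\ b_k+\mu\beta s_k^2)$. The quantity $h(x)+\frac12\|x-y^k\|^2-h(z^k)$ equals $(\mu^2/2+o(1))s_k^2$ at $x=z^k$. At the other points of $K$ it is at least

* $(\mu\beta+o(1))s_k^2$ on the line;
* $(\beta+o(1))s_k^2$ at $z^j$ with $j<k$;
* $(\mu^2/2+\mu+o(1))s_k^2$ at $z^j$ with $j>k$, by (4.1).

Since $\beta>\mu/2$ and $\mu<1$, we get $\operatorname{Prox}_h(K,y^k)=\{z^k\}$ for large $k_0$. This run, which starts outside $K$, satisfies $\|x^k\|\to+\infty$ and $h(z^k)\to1/2>0=h^*$.

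## 5 Conclusions

For prox-convex values above $1/2$, the relaxed-inertial proximal point algorithm needs neither a subspace nor feasible extrapolated points. With constant parameters, it converges for all problems satisfying (A) and (B) exactly when $0<\rho<2(1-\theta)$.

Three questions are not settled here: the case $\alpha=1/2$ on sets that are not affine, the boundary $\rho=2(1-\theta)$ on convex sets, and the exact parameter range when $\rho_k$ oscillates freely. In the last case, (C1) is only shown to be sufficient.

## References

[1] F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, *Set-Valued Anal.*, **9**, 3–11, (2001).

[2] M.M. Alves, J. Eckstein, M. Geremia, J.G. Melo, Relative-error inertial-relaxed inexact versions of Douglas-Rachford and ADMM splitting algorithms, *Comput. Optim. Appl.*, **75**, 389–422, (2020).

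[3] H. Attouch, J. Bolte, B.F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, *Math. Program.*, **137**, 91–129, (2013).

[4] H. Attouch, A. Cabot, Convergence rate of a relaxed inertial proximal algorithm for convex minimization, *Optimization*, **69**, 1281–1312, (2020).

[5] A. Böhm, A. Daniilidis, Ubiquitous algorithms in convex optimization generate self-contracted sequences, arXiv:2003.04201, (2020).

[6] J. Bolte, A. Daniilidis, O. Ley, L. Mazet, Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity, *Trans. Amer. Math. Soc.*, **362**, 3319–3363, (2010).

[7] A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, *J. Geom. Anal.*, **25**, 1211–1239, (2015).

[8] A. Daniilidis, R. Deville, E. Durand-Cartagena, Metric and geometric relaxations of self-contracted curves, *J. Optim. Theory Appl.*, **182**, 81–109, (2019).

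[9] J. de Brito, F. Lara, T.V. Thang, Splitting proximal point algorithms for the sum of prox-convex functions, arXiv:2601.06970, (2026).

[10] B. Goujaud, A. Dieuleveut, A. Taylor, Counter-examples in first-order optimization: a constructive approach, arXiv:2303.10503, (2023).

[11] B. Goujaud, A. Taylor, A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291, (2023).

[12] S.-M. Grad, F. Lara, An extension of the proximal point algorithm beyond convexity, *J. Global Optim.*, **82**, 313–329, (2022).

[13] S.-M. Grad, F. Lara, R.T. Marcavillaca, Proximal point type algorithms with relaxed and inertial effects beyond convexity, version of March 5, (2024).

[14] P. Manselli, C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, *Geom. Dedicata*, **38**, 211–227, (1991).

[15] P. Ochs, Y. Chen, T. Brox, T. Pock, iPiano: inertial proximal algorithm for nonconvex optimization, *SIAM J. Imaging Sci.*, **7**, 1388–1419, (2014).

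[16] T. Pock, S. Sabach, Inertial proximal alternating linearized minimization (iPALM) for nonconvex and nonsmooth problems, *SIAM J. Imaging Sci.*, **9**, 1756–1787, (2016).

[17] R.T. Rockafellar, Characterizing firm nonexpansiveness of prox mappings both locally and globally, *J. Nonlinear Convex Anal.*, **22**, (2021).

[18] N.V. Tran, A relaxed proximal point algorithm with double-inertial effects for nonconvex equilibrium problems, arXiv:2502.10986, (2025).
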